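# Lipschitz-Free Online Learning at the Cost of Online Newton Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization when the gradients admit no useful bound. Lipschitz-adaptive algorithms need not know the largest gradient norm, but their regret still grows linearly with it. We remove this dependence for all exp-concave losses, at essentially the cost of Online Newton Step. For $\alpha$-exp-concave losses on any convex body in $\mathbb R^d$ with a separation oracle, our algorithm has regret $\widetilde O(d/\alpha)$ with high probability against adaptive adversaries. It uses one gradient per round, $\widetilde O(d^2)$ amortized time and $\widetilde O(d^2)$ memory. It can be made scale-free, with $\alpha$ unknown. The key step is to let curvature expire once the iterate has moved away from where it was collected. For Cover's portfolio problem with $n$ assets we obtain the optimal $O(n\ln T)$ regret in $O(n^2\ln T)$ amortized time. We also obtain an elementary deterministic cutting-plane method with optimal oracle complexity and $\widetilde O(d^3)$ arithmetic operations in total.

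## 1 Introduction

In online convex optimization (OCO), a learner picks in each round $t$ a point $\hat w_t$ in a convex set $\mathcal W\subseteq\mathbb R^d$. It then suffers a convex loss $f_t(\hat w_t)$ and observes a sub-gradient $g_t\in\partial f_t(\hat w_t)$. Its regret against $w\in\mathcal W$ after $T$ rounds is $\sum_{t\le T}(f_t(\hat w_t)-f_t(w))$. We call $L=\max_{t\le T}\|g_t\|$ the *Lipschitz constant*.

Mhammedi and Koolen (2020) showed how to adapt to $L$ and $\|w\|$ without knowing either. One of their algorithms is a full-matrix method that measures variance only in the comparator direction. Their bounds, like the later ones of Cutkosky and Mhammedi (2024), contain terms at least linear in $L\|w\|$. For linear losses such a term is unavoidable and of lower order in $T$.

For $\alpha$-exp-concave losses, a principal use of full-matrix methods, it is neither. On a domain of diameter $D$, Online Newton Step (ONS) has regret $O((1/\alpha+LD)\,d\ln T)$ and takes $O(d^2)$ time per round plus a projection. Continuous exponential weights has regret $O((d/\alpha)\ln T)$ whatever $L$ is, but it must integrate a density that depends on every past loss (Hazan et al., 2007). The difference is decisive for the logarithmic loss, whose gradients are unbounded. Whether the second guarantee is available at the first price is a long-standing question. Its best-known instance is portfolio selection (Cover, 1991; van Erven et al., 2020).

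**Contributions.** We answer this question positively, up to logarithmic factors, for every exp-concave problem on a convex body. Suppose $\mathcal W$ lies between concentric balls of radii $1$ and $R$, and put $\Lambda=\ln(1+8RT)$. Our main result (Theorem 5) gives the following bounds with no assumption on the gradients.

| Access to $\mathcal W$ | Regret | Amortized cost per round, for $T\ge d\Lambda$ |
|---|---|---|
| $m$ linear inequalities | $O(d\Lambda/\alpha)$ | $O(d^2\Lambda+md)$ |
| separation oracle | $O(d\Lambda\ln(2d)/\alpha)$ | $O(d^2\Lambda)$ and $O(d)$ calls |
| separation oracle | $O(d\Lambda^2/\alpha)$ | $O(d^2\Lambda)$ and $O(1)$ calls |

The working memory is $O(d^2\Lambda)$, besides the description of $\mathcal W$. A wrapper removes the need to know $\alpha$ and makes the algorithm scale-free (Theorem 6). These guarantees hold with high probability against adaptive adversaries.

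We apply the algorithm to portfolios and quantum states (Corollary 7). When it is fed only separating hyperplanes it needs no randomness, and it solves convex feasibility with $O(d\ln 2R)$ oracle calls and $O(d^3\ln^2 2R)$ operations (Theorem 8).

**Related Work.** Efficient learning without a gradient bound has mostly been studied for portfolios. With $n$ assets, the optimal regret $O(n\ln T)$ of Cover (1991) is attainable in polynomial time (Kalai and Vempala, 2002), and in $\widetilde O(n^2(n+T))$ time per round (Jézéquel et al., 2022). Luo et al. (2018), Mhammedi and Rakhlin (2022) and Zimmert et al. (2022) obtain regret $\widetilde O(n^2)$, the last two without polynomial dependence on $T$ in the cost per round.

The closest work is the recent preprint arXiv:2612.38058. It obtains portfolio regret $O(n\ln T)$ with time and memory independent of $T$; the memory in its Theorem 10.5 is $O(n^5)$. It too stores selected rows, and it pays for changes of curvature with slack and with the growth of a determinant. Our costs retain a factor $\ln T$, but they are quadratic in the dimension, and our result covers arbitrary exp-concave losses and domains.

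Discarding old constraints is classical in cutting-plane methods (Vaidya, 1996). Atkinson and Vaidya (1995) reconsider a cut when its slack has doubled and count the retained cuts by a determinant. We use both ideas, but we discard rows regardless of their leverage. Random sketches of the ONS matrix appear in Luo et al. (2016) and Calandriello et al. (2017). Our wrapper uses the tilted weights of van Erven and Koolen (2016) and the restart argument of Mhammedi et al. (2019).

**Outline.** Section 2 fixes the setting. Section 3 presents the algorithms. Section 4 compares them with lower bounds, and Section 5 gives applications. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Setting and Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|a\|_H^2=a^\top Ha$. Running time counts operations on real numbers. All constants hidden in $O(\cdot)$ are universal.

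**Assumption 1.** The set $\mathcal W$ is closed and convex, and $\mathbb B\subseteq\mathcal W\subseteq R\,\mathbb B$.

The learner knows $R$ and $T$. Both enter the bounds only through $\Lambda=\ln(1+8RT)$, so crude upper bounds suffice. We put
$$\varepsilon=\frac1{4T},\qquad \mathcal W'=(1-\varepsilon)\mathcal W .$$
A loss $f:\mathcal W\to(-\infty,\infty]$, not identically infinite, is *$\alpha$-exp-concave* if $e^{-\alpha f}$ is concave. It is then convex, finite in the interior of $\mathcal W$, and $\beta$-exp-concave for every $\beta\in(0,\alpha]$.

The environment may see $\hat w_t$ and all past random choices of the learner before choosing $f_t$. An algorithm is *scale-free* if multiplying all losses by the same positive number leaves its predictions unchanged.

### 2.2 A Helpful Reduction

Call $g$ *admissible on $\mathcal V$ at $\hat w$* if $1+\langle g,\hat w-w\rangle\ge0$ for all $w\in\mathcal V$. The first inequality below is standard (Hazan et al., 2007).

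**Lemma 1.** *Let $f$ be $\alpha$-exp-concave, $\hat w\in\mathcal W'$ and $g\in\partial f(\hat w)$. Then $\alpha g$ is admissible on $\mathcal W$ at $\hat w$, and*
$$\alpha\big(f(\hat w)-f(w)\big)\le\ln\big(1+\langle\alpha g,\hat w-w\rangle\big)\qquad\text{for all }w\in\mathcal W .$$
*Every $g'$ admissible on $\mathcal W$ at a point $\hat w\in\mathcal W'$ satisfies $\|g'\|\le4T$ and $\ln(1+\langle g',\hat w-w\rangle)\le\Lambda$ for all $w\in\mathcal W$.*

*Proof.* The directional derivative of $f$ at $\hat w$ along $w-\hat w$ is at least $\langle g,w-\hat w\rangle$. Concavity therefore gives
$$0\le e^{-\alpha f(w)}\le e^{-\alpha f(\hat w)}\big(1+\alpha\langle g,\hat w-w\rangle\big).$$
For the last claim, $\hat w+\varepsilon\mathbb B\subseteq\mathcal W$ implies $\varepsilon\|g'\|\le1$, and $\|\hat w-w\|\le2R$. ∎

### 2.3 Outlook

By Lemma 1 it suffices to bound $\sum_t\ln(1+v_t(w))$, where $v_t(w)=\langle g_t,\hat w_t-w\rangle$ and the $g_t$ are admissible. ONS replaces $\ln(1+v)$ by $v-cv^2$. This is an upper bound only for $v\lesssim1/c$, which forces $c\lesssim1/(LD)$. We therefore want an algorithm for a surrogate that is quadratic near zero but has linear tails. We will use
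$$\phi(z)=z-\omega(z),\qquad \omega(z)=\tfrac1{16}\ln\cosh(8z).$$
These functions satisfy
$$0\le\omega(z)\le2z^2,\qquad \phi(0)=0,\qquad \tfrac12\le\phi'\le\tfrac32. \tag{1}$$

## 3 Lipschitz-Free Algorithms for OCO

### 3.1 ExpiringNewton: An Unconstrained Algorithm

Fix $\rho=1/48$. The algorithm keeps a point $x$, a collection $S$ of affine functions on $\mathbb R^d$ called *rows*, and one pending affine function $Y$. At every moment,
$$H=R^{-2}I+\sum_{U\in S}\nabla U\,\nabla U^\top .$$

**Definition 2 (ExpiringNewton).** Start with $x=0$, $S=\emptyset$ and $Y=0$. Step $k$ receives a vector $a_k$ with $\sigma_k:=\|a_k\|_{H^{-1}}^2\le\rho^2$. It defines $r_k(w)=\langle a_k,x-w\rangle$ using the current $x$, and then does the following.

1. *Move.* Draw a fresh uniform sign $\epsilon_k$. Set $Y\leftarrow Y+\epsilon_kr_k$ and $x\leftarrow x-H^{-1}a_k$.
2. *Store.* If $\|\nabla Y\|_{H^{-1}}\ge\rho$ or $|Y(x)|\ge1/3$, add $Y$ to $S$ and then, with the updated $H$, set $x\leftarrow x-Y(x)H^{-1}\nabla Y$.
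3. *Expire.* Delete from $S$ every row $U$ with $|U(x)|\ge1/6$.
4. If a row was stored or deleted in this step, reset $Y\leftarrow0$.

The input $a_k$ may depend on everything that precedes $\epsilon_k$. Let
$$A_n=\sum_{k\le n}\|a_k\|,\qquad \Gamma_n=d\ln\Big(1+\frac{RA_n}d\Big).$$

**Theorem 3.** *Fix $w\in\mathbb R^d$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $n\ge1$,*
$$\sum_{k\le n}\Big(\phi(r_k(w))+\frac{\sigma_k}2\Big)\le\frac{\|w\|^2}{2R^2}+17\,\Gamma_n+\ln\frac2\delta . \tag{2}$$
*If $\sigma_k=\rho^2$ for all $k$, the iterates do not depend on the signs, and (2) holds surely without its last term. In all cases the first $n$ steps use $O(n(d^2+d\Gamma_n))$ operations and $O(d^2+d\Gamma_n)$ memory.*

The proof is in Appendix A. It rests on three observations.

- Each row accounts for a small constant amount of regret. When a row expires, its quadratic is replaced by a tangent that lies a larger constant below $\omega$. So expired rows pay for themselves, however much curvature disappears with them.
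- The usual determinant argument is then needed only for the surviving rows. Deleting other rows can only increase their contributions to the determinant.
- Since $\mathbb E\cosh(y+\epsilon z)=\cosh y\cosh z$, many small inputs can be merged into one row with random signs. This works at every distance from the iterate and against adaptive inputs.

To feed the algorithm an arbitrary vector, we use
$$\operatorname{clip}(g)=\frac{g}{\max\{1,\ \|g\|_{H^{-1}}/\rho\}}.$$
This gives a bound for unconstrained linear losses that needs no hints and involves $L$ only inside a logarithm.

**Corollary 4.** *Fix $\eta>0$ and $\|w\|\le R$. Predict $\hat w_t=x$ and feed $a_t=\operatorname{clip}(\eta g_t)$. For arbitrary gradients, with probability at least $1-\delta$, for all $T$,*
$$\sum_{t\le T}\min\Big\{\phi\big(\eta\langle g_t,\hat w_t-w\rangle\big),\frac{\rho^2}2\Big\}\le\frac12+17d\ln\Big(1+\frac{\eta RLT}d\Big)+\ln\frac2\delta .$$

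*Proof.* Unclipped rounds are covered directly by (2). In a clipped round, $\sigma_t=\rho^2$ and $a_t=\theta\eta g_t$ with $\theta\in(0,1)$. Since $\phi$ is increasing, $\phi(\theta z)+\rho^2/2\ge\min\{\phi(z),\rho^2/2\}$. ∎

### 3.2 FreeNewton: Adding the Domain

The terms $\sigma_k/2$ on the left of (2) pay for constraints as well as for clipping, so no projections are needed. We access the domain through a shallow separation oracle in the sense of Grötschel et al. (1988).

**Assumption 2.** For some $\nu\in[1,\infty]$ we have a *test* that receives an ellipsoid $\mathcal E$ with centre $x$ and does one of the following.

- It *accepts*, which certifies $x+(\mathcal E-x)/\nu\subseteq\mathcal W'$. For $\nu=\infty$ this means $x\in\mathcal W'$.
- It returns $c\ne0$ with $\max_{w\in\mathcal W'}\langle c,w\rangle\le\max_{y\in\mathcal E}\langle c,y\rangle$.

Our ellipsoids have the form $\{y:\|y-x\|_H\le s\}$, and $H$ changes by rank-one updates. Three tests are available.

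- **$\nu=1$.** If $\mathcal W'=\{w:\langle c_i,w\rangle\le b_i,\ i\le m\}$, check that $\langle c_i,x\rangle+s\|c_i\|_{H^{-1}}\le b_i$ for all $i$. Maintaining these quantities costs $O(md)$ per update.
- **$\nu=\sqrt d$.** Maintain a Cholesky factor $M$ with $MM^\top=H^{-1}$, at cost $O(d^2)$ per update. Call the separation oracle at the $2d$ points $x\pm sMe_i$. Their convex hull contains the ellipsoid shrunk by $\sqrt d$.
- **$\nu=\infty$.** Call the separation oracle at $x$.

Set $K=\min\{\ln(e\nu),\Lambda\}$ and $\eta=\rho^2/(6K)$.

> **Algorithm 1 (FreeNewton).** Start ExpiringNewton. In each round $t$:
> 1. While the test on $\{y:\|y-x\|_H\le\eta/\rho\}$ returns a vector $c$, feed $\rho c/\|c\|_{H^{-1}}$. We call this a *cut step*.
> 2. Predict $\hat w_t=x$, observe $g_t$, and feed $\operatorname{clip}(\eta g_t)$. We call this a *play step*.

**Theorem 5.** *Under Assumptions 1 and 2, with probability at least $1-e^{-3d\Lambda}$, the following hold for all $t\le T$.*

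*(a) If $g_s$ is admissible on $\mathbb B$ at $\hat w_s$ for all $s\le t$, then FreeNewton makes at most $2t+O(d\Lambda)$ steps before prediction $t+1$. Each step costs one test and $O(d^2\Lambda)$ amortized operations, and the memory is $O(d^2\Lambda)$.*

*(b) If these gradients are admissible on $\mathcal W$, then*
$$\sup_{w\in\mathcal W}\ \sum_{s\le t}\ln\big(1+\langle g_s,\hat w_s-w\rangle\big)=O(Kd\Lambda).$$

*In particular, when run on the scaled gradients $\alpha g_t$ of any $\alpha$-exp-concave losses, FreeNewton has regret $O(Kd\Lambda/\alpha)$.*

The proof is in Appendix B.1. The three tests give the three rows of the table in Section 1. For $T\ge d$ there are $O(\Lambda)$ steps per round on average, and $O(1)$ once $T\ge d\Lambda$. For $T<d$, always predicting $0$ has regret at most $d\Lambda/\alpha$ by Lemma 1. So the cost is nearly quadratic at every horizon.

**The Unknown-Curvature Problem.** FreeNewton uses $\alpha$ to scale the gradients. The following wrapper removes this parameter and still uses one gradient per round. Let $P=8RT^2$ and $J=\lceil\log_2(8RPT^2)\rceil$.

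> **Algorithm 2.** Start with $\hat L=0$, and predict $0$ while $\hat L=0$. Whenever $\|g_t\|>P\hat L$, set $\hat L=\|g_t\|$, make no other use of $g_t$, and begin a new epoch in the next round. In each epoch:
> 1. Predict $0$ for $d$ rounds. Then start independent copies $j=0,\dots,J$ of FreeNewton, with rates $\beta_j=2^{1-j}T/\hat L$ and weights $p_j=1$.
> 2. In each later round, obtain the predictions $x_j$ of the live copies and predict $\hat w_t=\sum_jp_j\beta_jx_j\big/\sum_jp_j\beta_j$.
> 3. Put $q_j(w)=1+\beta_j\langle g_t,\hat w_t-w\rangle$. Discard every copy for which $q_j$ is not positive throughout $\mathbb B\cup\{x_j\}$.
> 4. If no copy was discarded in this round, give each live copy $j$ the gradient $\beta_jg_t/q_j(x_j)$ and set $p_j\leftarrow p_jq_j(x_j)$.

**Theorem 6.** *Algorithm 2 is scale-free. With probability at least $1-e^{-d\Lambda}$, it makes $O(T\Lambda^2)$ steps, each with the cost in Theorem 5(a), and its regret against every $w\in\mathcal W$ is*
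$$O\Big(\frac{Kd\Lambda+\Lambda^2}{\alpha}\Big)$$
*for every $\alpha>0$ for which $f_1,\dots,f_T$ are $\alpha$-exp-concave.*

The proof is in Appendix B.2.

**Conclusion.** For exp-concave losses, an efficient learner needs to know neither the Lipschitz constant nor the curvature. The Lipschitz constant is absent from its regret, and the size of the comparator enters only through a logarithm.

## 4 Lower Bounds

The minimax regret for portfolios of $n\ge2$ assets is of order $n\ln(T/n)$ when $T\ge2n$ (Ordentlich and Cover, 1998). Hence Theorem 5 with $\nu=1$ is optimal up to a constant on the simplex once $T\ge n^2$. For a general body we do not know whether the extra factor $\ln(2d)$ can be removed at the same cost.

The cap in Corollary 4 cannot be removed by any algorithm. A single gradient of norm $L$ forces linearized regret at least $LR$ against some $\|w\|=R$, and $\phi(z)\ge z/2$ for $z\ge0$. So our results are consistent with the lower bounds of Mhammedi and Koolen (2020) for linear losses.

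Convex feasibility requires $\Omega(d\ln R)$ separation calls when $R\ge d$ (Nemirovski and Yudin, 1983). Theorem 8 below matches this.

## 5 Applications to Logarithmic Losses and Cutting Planes

**Portfolios and Quantum States.** In portfolio selection the loss is $-\ln\langle y_t,p\rangle$, where $p$ lies in the probability simplex and $y_t\in\mathbb R^n_{\ge0}\setminus\{0\}$ is arbitrary. Its matrix version is $-\ln\operatorname{tr}(B_tX)$, where $X$ is an $n\times n$ density matrix and $B_t\succeq0$ is nonzero.

**Corollary 7.** *Let $n\ge2$. Each of the following holds with probability at least $1-1/T$ against an adaptive adversary.*

*(a) For portfolios, FreeNewton has regret $O(n\ln(nT))$. It uses $O(n^2\ln(nT))$ memory and, when $T\ge n\ln(nT)$, $O(n^2\ln(nT))$ amortized operations per round.*

*(b) For quantum states, it has regret $O(n^2\ln^2(nT))$. When $T\ge n^2\ln(nT)$, it uses $O(n^4\ln(nT))$ amortized operations per round.*

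*Proof.* Both losses are $1$-exp-concave. After centring and scaling within their affine hulls, both domains satisfy Assumption 1 with $R=n-1$. For (a), apply Theorem 5 with $d=n-1$, $m=n$ and $\nu=1$. For (b), take $d=n^2-1$ and $\nu=\infty$. Gaussian elimination separates from the semidefinite cone in $O(n^3)$ operations. ∎

For quantum states, Zimmert et al. (2022) obtain regret $O(n^3\ln^2T)$. Tseng et al. (2023) obtain $O(n^2\ln(n+T))$ at a cost per round that is polynomial in $T$.

**A Deterministic Cutting-Plane Method.**

**Theorem 8.** *Let $\mathcal K\subseteq R\,\mathbb B$ be convex and contain a ball of radius $1$ with unknown centre. A deterministic algorithm finds a point of $\mathcal K$ with $O(d\ln2R)$ calls to a separation oracle and $O(d^3\ln^22R)$ further operations.*

*Proof.* Run ExpiringNewton and query its iterate $x$. If $x\notin\mathcal K$, the oracle returns $c\ne0$ with $\langle c,x-w\rangle\ge0$ on $\mathcal K$. Feed $a_k=\rho c/\|c\|_{H^{-1}}$, so that $\sigma_k=\rho^2$.

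Since $1+Rs\le136R\,(1+s/136)$ for $s\ge0$, we always have
$$17\,\Gamma_n\le17d\ln(136R)+A_n/8 . \tag{3}$$
The centre $w^\circ$ of the ball satisfies $r_k(w^\circ)\ge\|a_k\|$, so $\phi(r_k(w^\circ))\ge\|a_k\|/2$. After $n$ cuts, the deterministic case of Theorem 3 gives
$$\frac{A_n}2+\frac{n\rho^2}2\le\frac12+17d\ln(136R)+\frac{A_n}8 .$$
Thus $n$ and $A_n$ are $O(d\ln2R)$, and by (3) so is $\Gamma_n$. The operation count follows from Theorem 3. ∎

The deterministic method of Vaidya (1996) spends matrix-multiplication time on each cut. The nearly cubic methods of Lee et al. (2015) and Jiang et al. (2020) are randomized and maintain approximate leverage scores. The latter has one logarithmic factor fewer than Theorem 8 and uses fast rectangular matrix multiplication. Theorem 8 uses only matrix-vector products and rank-one updates.

## Appendix A. Proof of Theorem 3

All statements refer to the end of step $n$. Let $E$ be the collection of expired rows. Rows stored in different steps count as different. For $U\in E$, let $z_U$ be the value of $U(x)$ when $U$ was deleted. For $U\in S$, let $z_U$ be the current value of $U(x)$.

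**Lemma 9.** *Every row has $|z_U|\le1/2$, and every expired row has $|z_U|\ge1/6$. Moreover, $|S|\le4610\,\Gamma_n$.*

*Proof.* The matrix $H$ changes only in steps that reset $Y$. So at the start of every step,
$$\|\nabla Y\|_{H^{-1}}<\rho,\qquad |Y(x)|<\tfrac13,\qquad |U(x)|<\tfrac16\quad\text{for all }U\in S. \tag{4}$$
The function $r_k$ vanishes at the old $x$, and line 1 moves $x$ by at most $\rho$ in the $H$-norm. After line 1 we therefore have $\|\nabla Y\|_{H^{-1}}\le2\rho$ and $|Y(x)|\le1/3+2\rho^2<1/2$.

Suppose line 2 stores $Y$, and let $H_+=H+\nabla Y\nabla Y^\top$. The point $x$ moves by $|Y(x)|\,\|\nabla Y\|_{H_+^{-1}}\le\rho$ in the $H_+$-norm. By the Sherman–Morrison formula, the new value of $Y$ is
$$\frac{Y(x)}{1+\|\nabla Y\|_{H^{-1}}^2}. \tag{5}$$
Its absolute value is below $1/2$. Any older row satisfies $\nabla U\nabla U^\top\preceq H\preceq H_+$, so its value changes by at most $2\rho$ during the step. As $1/6+2\rho<1/2$, the first claim follows. The second is the expiry rule.

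If $|Y(x)|\ge1/3$ when $Y$ is stored, then by (5) it expires in the same step. Hence every row now in $S$ had $\|\nabla U\|_{H^{-1}}\ge\rho$ just before it was stored.

List the gradients of these rows in order of storage as $b_1,\dots,b_{|S|}$, and put $H_j=R^{-2}I+\sum_{i<j}b_ib_i^\top$. Deletion is permanent, so rows $1,\dots,j-1$ were present when row $j$ was stored. At that time $H\succeq H_j$, and therefore $\|b_j\|_{H_j^{-1}}\ge\rho$. Let $B$ be the matrix with columns $b_j$. The matrix determinant lemma gives
$$|S|\ln(1+\rho^2)\le\ln\det(I+R^2BB^\top).$$

Different rows are signed sums over disjoint sets of steps. The singular values $s_1,\dots,s_d$ of $B$ thus satisfy $\sum_is_i\le\sum_j\|b_j\|\le A_n$. By Jensen's inequality,
$$\ln\det(I+R^2BB^\top)\le2\sum_i\ln(1+Rs_i)\le2\Gamma_n .$$
Finally, $\ln(1+\rho^2)\ge\rho^2/(1+\rho^2)=1/2305$. ∎

**Lemma 10.** *For every $w\in\mathbb R^d$ and every outcome of the signs,*
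$$\sum_{k\le n}r_k(w)\le\frac{\|w\|^2}{2R^2}+\frac12\sum_{k\le n}\sigma_k+\sum_{U\in S\cup E}\omega(U(w))-\frac{|E|}{144}.$$

*Proof.* Let $\ell_U(w)=z_UU(w)-z_U^2/2$. This is the tangent to $U^2/2$ at the points where $U=z_U$. Consider the concave quadratic
$$Q(w)=-\frac{\|w\|^2}{2R^2}+\sum_{k\le n}r_k(w)-\sum_{U\in S}\frac{U(w)^2}2-\sum_{U\in E}\ell_U(w),$$
whose Hessian is $-H$. We claim that $x$ maximizes $Q$ and that $Q(x)\le\frac12\sum_{k\le n}\sigma_k$. This holds initially, and each line of the algorithm preserves it.

- Line 1 adds an affine function that vanishes at $x$ and has gradient $-a_k$. The maximizer becomes $x-H^{-1}a_k$, and the maximum increases by $\sigma_k/2$.
- Line 2 adds $-Y^2/2\le0$, which cannot increase the maximum. The update of $x$ is the exact Newton step to the new maximizer.
- Line 3 replaces $U^2/2$ by its tangent at $x$. The value and gradient at $x$ are unchanged, so $x$ is still the maximizer.

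Now replace $U^2/2$ by $\ell_U$ for the rows in $S$ as well. The resulting concave function again has maximum $Q(x)$. Evaluating it at $w$ gives
$$\sum_{k\le n}r_k(w)\le\frac{\|w\|^2}{2R^2}+\frac12\sum_{k\le n}\sigma_k+\sum_{U\in S\cup E}\ell_U(w). \tag{6}$$

For $|p|<1$ and real $s$, Jensen's inequality and $\ln(1\pm p)\le\pm p$ give
$$\ln\cosh s\ge ps-\frac{1+p}2\ln(1+p)-\frac{1-p}2\ln(1-p)\ge ps-p^2 .$$
By continuity this extends to $|p|=1$. By Lemma 9 we may take $p=2z_U$ and $s=8U(w)$, which yields $z_UU(w)\le\omega(U(w))+z_U^2/4$. Hence
$$\ell_U(w)\le\omega(U(w))-z_U^2/4 .$$
For expired rows, $z_U^2/4\ge1/144$. Substituting into (6) completes the proof. ∎

**Lemma 11.** *Fix $w\in\mathbb R^d$. With probability at least $1-\delta$, for all $n$,*
$$\sum_{U\in S\cup E}\omega(U(w))\le\sum_{k\le n}\omega(r_k(w))+\frac1{16}\ln\frac2\delta, \tag{7}$$
$$\sum_{k\le n}\sigma_k\le\frac1{288}\Big(|S|+2|E|+1+\ln\frac2\delta\Big). \tag{8}$$

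*Proof.* Split the steps into *phases*, ending a phase at each reset of $Y$. A completed phase ends with a storage, of which there have been $|S|+|E|$, or with a deletion, of which there have been $|E|$. So there are at most $|S|+2|E|+1$ phases.

For a phase $\pi$, let $Y_\pi=\sum_{k\in\pi,\,k\le n}\epsilon_kr_k$. The rows in $S\cup E$ are the functions $Y_\pi$ of distinct phases.

Both $r_k$ and the phase containing step $k$ are determined before $\epsilon_k$ is drawn. Since $\frac12(\cosh(y+z)+\cosh(y-z))=\cosh y\cosh z$, the process
$$\frac{\prod_\pi\cosh(8Y_\pi(w))}{\prod_{k\le n}\cosh(8r_k(w))}$$
is a nonnegative martingale that starts at $1$. By Ville's inequality it stays below $2/\delta$ with probability at least $1-\delta/2$. Taking logarithms and dropping the phases that produced no row gives (7).

Within a phase $\pi$, line 1 always uses the same matrix $H_\pi$. Expanding squares gives
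$$\sum_\pi\|\nabla Y_\pi\|_{H_\pi^{-1}}^2=\sum_{k\le n}\sigma_k-\sum_{k\le n}\epsilon_kc_k ,$$
where $c_k=2\nabla Y^\top H^{-1}a_k$ is evaluated at the start of step $k$. By (4), $c_k^2\le4\rho^2\sigma_k$, and each term on the left is at most $4\rho^2$.

Apply Ville's inequality to the supermartingale $\exp(\lambda\sum_k\epsilon_kc_k-\frac{\lambda^2}2\sum_kc_k^2)$ with $\lambda=1/(4\rho^2)$. With probability at least $1-\delta/2$, for all $n$,
$$\sum_{k\le n}\epsilon_kc_k\le\frac12\sum_{k\le n}\sigma_k+4\rho^2\ln\frac2\delta .$$
Combining the last two displays and using $8\rho^2=1/288$ gives (8). ∎

**Proof of Theorem 3.** Add $\sum_k(\sigma_k/2-\omega(r_k(w)))$ to both sides of Lemma 10, and apply (7) and (8). The terms in $|E|$ cancel, leaving
$$\sum_{k\le n}\Big(\phi(r_k(w))+\frac{\sigma_k}2\Big)\le\frac{\|w\|^2}{2R^2}+\frac{|S|+1}{288}+\Big(\frac1{16}+\frac1{288}\Big)\ln\frac2\delta .$$
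Since $4610/288<17$ and $\ln(2/\delta)>\ln2$, Lemma 9 gives (2).

If every $\sigma_k$ equals $\rho^2$, then every step stores the row $\pm r_k$, and no operation depends on its sign. Inequality (7) is then an equality without its last term. Also $\sum_k\sigma_k=\rho^2(|S|+|E|)\le(|S|+2|E|)/288$. The same calculation gives the deterministic claim.

For the cost, maintain $H^{-1}$ by the Sherman–Morrison formula. At most $n$ rows are stored and each is deleted at most once, at $O(d^2)$ operations per change. The rest of a step takes $O(d^2+d|S|)$ operations. Lemma 9 bounds $|S|$, and $\Gamma_n$ is non-decreasing in $n$. ∎

## Appendix B. Proofs for Section 3.2

### B.1 Proof of Theorem 5

Take an $\varepsilon$-net of $R\,\mathbb B$ of size at most $(1+2R/\varepsilon)^d=e^{d\Lambda}$. Let $\mathcal N$ consist of $0$ and the net points in $\mathcal W'$. Apply Theorem 3 to each point of $\mathcal N$ with $\delta=e^{-4d\Lambda}/2$. With probability at least $1-e^{-3d\Lambda}$, for all $n$ and all $w\in\mathcal N$,
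$$\sum_{k\le n}\psi_k(w)\le17\,\Gamma_n+O(d\Lambda),\qquad\text{where }\ \psi_k=\phi(r_k)+\frac{\sigma_k}2 . \tag{9}$$
We work on this event. Since $\eta\le\rho^2/6$, (1) gives $\phi(-\eta)\ge-\rho^2/4$.

In a cut step, Assumption 2 gives $\langle c,w-x\rangle\le(\eta/\rho)\|c\|_{H^{-1}}$ for all $w\in\mathcal W'$. Also $\sigma_k=\rho^2$. Therefore
$$r_k\ge-\eta\quad\text{and}\quad\psi_k\ge\rho^2/4\qquad\text{on }\mathcal W'. \tag{10}$$
In the play step of round $s$ we have $r_k=\theta_s\eta v_s$, where $v_s(w)=\langle g_s,\hat w_s-w\rangle$ and $\theta_s\in(0,1]$ is the clipping factor.

*Part (a).* By (10) and admissibility on $\mathbb B$, every step has $r_k\ge-\eta$ on $\frac12\mathbb B\subseteq\mathcal W'$. This means $r_k(0)\ge\|a_k\|/2-\eta$, so by (1),
$$\phi(r_k(0))\ge\frac{\|a_k\|}4-\frac{\rho^2}4 .$$
Consider any moment with $N$ cut steps and at most $t$ play steps. Each cut step contributes a further $\rho^2/2$ to the left of (9). Using (9) at $w=0$ together with (3),
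$$\frac{A_n}8+\frac{\rho^2}4(N-t)\le O(d\Lambda).$$
Hence $N\le t+O(d\Lambda)$ and $A_n=O(T+d\Lambda)$. It follows that
$$\Gamma_n\le d\ln\big(1+O(R(T+\Lambda))\big)=O(d\Lambda).$$
The cost bounds now follow from Theorem 3.

*Part (b).* We first show that
$$\eta\ln(1+v)\le\phi(\eta v)\qquad\text{for all }v\ge-1. \tag{11}$$
For $v\ge3$, use $\ln(1+v)\le v/2$ and $\phi'\ge1/2$. For $v\le3$, we have $v-\ln(1+v)=\int_0^v\frac y{1+y}\,dy\ge v^2/8$, while $\omega(\eta v)\le2\eta^2v^2\le\eta v^2/8$.

Next we show that each play step satisfies
$$\eta\ln(1+v_s)\le\psi_k\qquad\text{on }\mathcal W. \tag{12}$$
If $\theta_s=1$, this follows from (11). Otherwise $\sigma_k=\rho^2$, and there are two cases.

- If $K=\Lambda$, then $r_k\ge-\eta$ gives $\psi_k\ge\rho^2/4\ge\eta\Lambda$. The test has accepted, so $\hat w_s\in\mathcal W'$, and Lemma 1 gives $\ln(1+v_s)\le\Lambda$.
- If $K=\ln(e\nu)$, the test has certified that $\mathcal W$ contains the $H$-ball of radius $\eta/(\rho\nu)$ around $\hat w_s$. Admissibility on this ball gives $\|\eta g_s\|_{H^{-1}}\le\rho\nu$, so $\theta_s\ge1/\nu$. Since $1+v_s\le(1+\theta_sv_s)/\theta_s$, (11) yields $\eta\ln(1+v_s)\le\phi(r_k)+\eta\ln\nu\le\psi_k$.

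By (9), (10), (12) and part (a), every $w'\in\mathcal N$ satisfies
$$\sum_{s\le t}\ln(1+v_s(w'))=O(d\Lambda/\eta)=O(Kd\Lambda).$$

Finally, let $w\in\mathcal W$. The ball $(1-2\varepsilon)w+\varepsilon\mathbb B$ lies in $\mathcal W'$, so it contains a point $w'\in\mathcal N$. This point is a convex combination of $w$, a point of $\mathbb B$ and $0$, with weights $1-2\varepsilon$, $\varepsilon$ and $\varepsilon$. The function $1+v_s$ is affine and nonnegative on $\mathcal W$, so
$$1+v_s(w')\ge(1-2\varepsilon)(1+v_s(w)).$$
Passing from $w'$ to $w$ therefore costs at most $-T\ln(1-\frac1{2T})\le1$. This proves (b). The regret bound follows from Lemma 1. ∎

### B.2 Proof of Theorem 6

Multiplying all gradients by $c>0$ multiplies $\hat L$ by $c$ and divides every $\beta_j$ by $c$. The restart times, the products $\beta_jg_t$ and the predictions do not change. So the algorithm is scale-free.

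We have $J+1\le8+4\log_2(RT)\le e^\Lambda$. Thus $J=O(\Lambda)$, and at most $e^{2\Lambda}$ copies are ever started. With probability at least $1-e^{-d\Lambda}$, the conclusions of Theorem 5 hold for all of them. We work on this event.

The gradient $\tilde g$ given to copy $j$ satisfies
$$1+\langle\tilde g,x_j-w\rangle=\frac{q_j(w)}{q_j(x_j)}. \tag{13}$$
By line 3 it is admissible on $\mathbb B$. So a copy that runs for $t$ rounds makes at most $2t+O(d\Lambda)$ steps. An epoch starts its copies only after it has lasted $d$ rounds. Summing over copies and epochs gives $O(T\Lambda^2)$ steps.

For the regret, note that all predictions lie in $\mathcal W'$. By Lemma 1, $\alpha\|g_t\|\le4T$ and each round contributes at most $\Lambda/\alpha$. In particular $\alpha/2\le\beta_0$ in every epoch.

Consider the rounds of one epoch, excluding the round that triggers the next restart. They satisfy $\|g_t\|\le P\hat L$. Since $\beta_J\le1/(4RPT\hat L)$, we have $q_J\ge1/2$ on $\mathcal W$. So copy $J$ is never discarded, and the predictions are well defined.

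If $\alpha<2\beta_J$, the regret of the epoch is at most $2RP\hat LT\le1/\alpha$.

Otherwise some $j$ has $\alpha/4<\beta_j\le\alpha/2$. For this $j$, Lemma 1 gives $q_j\ge1/2$ on $\mathcal W$. So copy $j$ is never discarded, and by (13) its gradients are admissible on $\mathcal W$.

The choice of $\hat w_t$ gives $\sum_ip_iq_i(x_i)=\sum_ip_i$ in each round where line 4 updates the copies. The weights stay positive, and discarding a copy lowers their sum. Hence $p_j\le J+1$ throughout. Summing over the rounds with an update, and using Lemma 1 with $\beta_j$, then (13) and Theorem 5(b), we get
$$\beta_j\sum_t\big(f_t(\hat w_t)-f_t(w)\big)\le\sum_t\ln q_j(x_j)+\sum_t\ln\frac{q_j(w)}{q_j(x_j)}\le\ln(J+1)+O(Kd\Lambda).$$
The epoch has at most $d+J$ other rounds. Its regret is therefore $O((Kd\Lambda+\Lambda^2)/\alpha)$.

It remains to sum over epochs. Rounds before the first restart have $g_t=0$ and contribute no positive regret, so we are done if there is at most one restart. Otherwise let $\hat L'<\hat L''$ be the last two values of $\hat L$. Every gradient up to and including the second-to-last restart has norm at most
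$$\hat L'<\frac{\hat L''}P\le\frac{4T}{\alpha P}.$$
Together these rounds contribute at most $2RT\cdot4T/(\alpha P)=1/\alpha$. What remains is two epochs and one restart round, which proves the bound. ∎
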